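# The Birkhoff Relaxation Aligns Gaussian Block Models at Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alignment of a Gaussian matrix $A=M+W$ with a relabeled copy of $A+\sigma Z$, where $W,Z$ are independent GOE matrices and $M$ is a deterministic mean. The estimator minimizes $\|AX-XB\|_F$ over doubly stochastic matrices, without regularization, and rounds by linear assignment. For $M=0$, Massoulié, Varma, Vassaux and Waldspurger showed that the minimizer leaves the planted permutation at $\sigma\approx n^{-1/2}$. They asked whether rounding still succeeds above this transition. We prove that it does when $M$ has at least polylogarithmically many distinguishable communities. For low-rank means, rank four being enough, rounding recovers all but a vanishing fraction of the vertices at every fixed noise level, however large. For generic block models of full rank with polylogarithmically many communities, it does so up to $\sigma=1/\operatorname{polylog}n$. In both cases the minimizer has squared error $(1-o(1))n$, yet it is diagonally dominant on all but $o(n)$ vertices. The relaxation is told nothing about $M$, the communities or $\sigma$.

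## 1. Introduction

Graph alignment asks for the bijection between two vertex sets that best preserves edges. For weighted adjacency matrices $A,B\in\mathbb R^{n\times n}$, this means minimizing $\|A\Pi-\Pi B\|_F$ over permutation matrices, a quadratic assignment problem. A standard approach replaces the permutation matrices by their convex hull, the Birkhoff polytope $\mathcal B_n$ of doubly stochastic matrices, and then rounds:
$$
X^\star\in\operatorname*{Arg\,min}_{X\in\mathcal B_n}\|AX-XB\|_F,\qquad \hat\pi\in\operatorname*{Arg\,max}_{\pi}\sum_i X^\star_{i,\pi(i)}. \tag{1}
$$

We analyze (1) in the following model. Let $W,Z$ be independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. Partition $[n]$ into $k$ communities $V_1,\dots,V_k$ of size $m=n/k$, and let $c(i)$ be the community of $i$. Let $M$ be a symmetric matrix that is constant on each block $V_c\times V_{c'}$. For a hidden permutation $\pi^\star$, with matrix $\Pi^\star$, we observe
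$$
A=M+W,\qquad B_{\pi^\star(i),\pi^\star(j)}=A_{ij}+\sigma Z_{ij}.
$$
The case $M=0$ is the correlated GOE model. The mean cannot align the graphs by itself, since it does not distinguish the $m$ vertices of a community.

### 1.1 Related Work and Main Contribution

Table 1 lists the closest results. For $M=0$, Araya and Tyagi [2] proved that the relaxation is exact without noise. Varma, Waldspurger and Massoulié [13] proved that $\|X^\star-\Pi^\star\|_F^2$ is $o(n)$ for $\sigma\le n^{-1-\delta}$ and $\Omega(n)$ for $\sigma\ge n^{-1/2+\delta}$. Massoulié, Varma, Vassaux and Waldspurger [10] closed this gap by extending the first bound to $\sigma=o(n^{-1/2}/\log^4n)$.

These guarantees rest on $X^\star$ being close to $\Pi^\star$, so they stop at $n^{-1/2}$. The authors of [10] expect the minimizer to remain diagonally dominant well beyond that point. They leave open the analysis of linear assignment in that regime, and the extension to other random graph models.

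Dominance at inverse logarithmic noise is known for a regularized program with the sign constraints removed (Fan, Mao, Wu and Xu [6]). Fan and Ma [5] study a related unconstrained least-squares problem. For inhomogeneous graphs at constant noise, the known result is negative. Lyzinski et al. [8] show that $\Pi^\star$ is not a minimizer of (1), and report simulations in which rounding fails.

Our main contribution is a proof that (1) succeeds at constant noise in block models. To our knowledge, this is the first recovery guarantee for the unregularized Birkhoff relaxation at a noise level that does not vanish with $n$. We also identify the minimizer. It is the community averaging matrix plus a small multiple of $\Pi^\star$, up to an error too small to affect rounding. This is the form suggested by the population calculation in [13].

| Paper | Mean | Program | Noise $\sigma$ |
|---|---|---|---|
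| [6] | $0$ | regularized, no sign constraints | $O(1/\log n)$ |
| [2] | $0$ | simplex, Birkhoff | $0$ |
| [13] | $0$ | Birkhoff | $n^{-1-\delta}$ |
| [10] | $0$ | Birkhoff, hypercube | $\tilde o(n^{-1/2})$ |
| This paper | generic, $\operatorname{polylog}n$ blocks | Birkhoff | $1/\operatorname{polylog}n$ |
| This paper | low rank, at least $\operatorname{polylog}n$ blocks | Birkhoff | any constant |

*Table 1: Sufficient conditions for recovery by convex relaxations in Gaussian models.*

Purpose-built algorithms already work at constant noise, for Gaussian matrices [4] and for block models [3, 14]; see [11] for statistical limits. In particular, Yang, Shin and Chung [14] use the edges from a vertex to known communities as a signature. Our result concerns the plain program (1), which turns out to exploit such signatures by itself. The case $M=0$ is not covered by our theorem.

## 2. Main Result

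For $X\in\mathcal B_n$, let $\ell_i(X)=\sum_{j:c(j)\ne c(i)}X_{ij}$ be the mass that row $i$ leaks out of its community. Write $[M,X]=MX-XM$. We call $M$ **$\gamma$-rigid** if
$$
\gamma\,\ell_i(X)\le \|[M,X]\|_F+\sqrt n\,\|e_i^\top[M,X]\|_2\qquad\text{for all }X\in\mathcal B_n,\ i\in[n]. \tag{2}
$$
This says quantitatively that the mean distinguishes the communities. Let $N$ be the community averaging matrix: $N_{ij}=1/m$ if $c(i)=c(j)$, and $N_{ij}=0$ otherwise.

**Theorem 1.** *Fix $a\ge1$ and $\sigma_0\ge1$. There is a constant $K=K(a)$ with the following property. Suppose that $M$ has rank $r$ and is $\gamma$-rigid, and that*
$$
k\ge\log^Kn,\qquad \gamma\ge k^{-a}\sqrt n,\qquad k^K/\sqrt n\le\sigma\le\sigma_0 .
$$
*Suppose also that one of the following holds:*

- *(i) $r(1+\sqrt n/\gamma)\le k/\log^Kn$;*
- *(ii) $\|M\|_{\rm op}\le k^a\sqrt n$ and $\sigma\le k^{-K}$.*

*Then, with probability $1-o(1)$, every solution of (1) satisfies:*

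1. *$\hat\pi(i)=\pi^\star(i)$ for all but $o(n)$ vertices $i$.*
2. *There are $t>0$ and a set $\mathcal I$ of $n-o(n)$ vertices such that*
$$
\max_{i,j\in\mathcal I}\big|X^\star_{i,\pi^\star(j)}-N_{ij}-t\,\mathbf 1_{i=j}\big|=o(t).
$$
*In particular, $X^\star$ is diagonally dominant on $\mathcal I$. In case (i) with $\sigma$ fixed, $t=(2+o(1))k/(\sigma^2n)$.*
3. *$\|X^\star-\Pi^\star\|_F^2=(1-o(1))n$.*

The lower bound on $\sigma$ places us above the Frobenius transition, as item 3 confirms. The next proposition, proved in Appendix C, supplies examples.

**Proposition 2.**

*(a) Fix a symmetric $r\times r$ matrix $\Lambda$. Let $M_{ij}=n^{-1/2}x_i^\top\Lambda x_j$, where the $x_i$ are unit vectors, constant on communities and at distance at least $\Delta$ across communities. Put $\mu=\frac1n\sum x_i$ and $\Sigma=\frac1n\sum x_ix_i^\top$. If the matrix with columns $(\Lambda\Sigma)^s\Lambda\mu$, $0\le s<r$, has a uniformly bounded inverse, then $M$ is $c\Delta^2\sqrt n$-rigid for a constant $c>0$.*

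*(b) Let $M_{ij}=n^{-1/2}\Lambda_{c(i),c(j)}$, where $\Lambda$ is a symmetric $k\times k$ matrix with entries in $[-1,1]$. Suppose that its singular values, and the gaps between its row sums, are at least $k^{-b}$ with $b\ge0$. Then $M$ is $\frac13k^{-2b-3}\sqrt n$-rigid.*

In (a), take $r=4$ and spread the $k$ positions evenly over a hemisphere, with $\Delta\asymp k^{-1/3}$. Then $\Sigma\to I/4$. The invertibility condition holds if $\Lambda$ has distinct nonzero eigenvalues and no eigenvector orthogonal to the pole. Since $\sqrt n/\gamma=O(k^{2/3})$, case (i) applies at **every fixed $\sigma$** when $\log^Cn\le k\le n^{1/C}$, for a suitable constant $C$. It still applies after multiplying $M$ by $k^{-1/4}$, which makes the entries of $M$ negligible compared with those of $W$.

Part (b) covers block models with an invertible connection matrix and distinct expected degrees. When $k$ is a large power of $\log n$, case (ii) gives recovery up to $\sigma=1/\operatorname{polylog}n$.

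If $\max|M_{ij}|=O(n^{-1/2})$, one refinement step in the spirit of [9] makes recovery exact: send $i$ to the $j$ minimizing $\sum_l(A_{il}-B_{j,\hat\pi(l)})^2$. With $\pi^\star$ in place of $\hat\pi$, this sum is $\sigma^2+o(1)$ for $j=\pi^\star(i)$ and at least $2+\sigma^2-o(1)$ otherwise. Passing to $\hat\pi$ changes its square root by $o(1)$. Indeed, with high probability every row of $B$ has norm $o(1)$ on every set of $o(n)$ coordinates.

## 3. Proof of Theorem 1

By relabeling, assume that $\pi^\star$ is the identity. Constants $C$ depend only on $a$ and $\sigma_0$. The notations $\lesssim$ and $\tilde O$ hide such a constant times an absolute power of $\log n$.

We take $K$ large. Hidden logarithms are then at most $k^{1/10}$. Every power $k^{O(a)}$ below is negligible compared with both $\sigma\sqrt n$ and $n^{1/10}$. Put
$$
\kappa=2+\sigma^2,\qquad \epsilon=\sqrt{(\log n)/k},\qquad \beta=\sqrt k+r(1+\sqrt n/\gamma)\le3k^{a+1}.
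$$

### 3.1 Linear estimates

We use the entrywise norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the operator and nuclear norms, and the assignment norm
$$
\|F\|_{\rm as}=\max_\pi\sum_i|F_{i,\pi(i)}|\le\min\{\|F\|_{\rm nuc},\,n\|F\|_\infty\}.
$$
By the Birkhoff–von Neumann theorem, $|\langle S,F\rangle|\le\|F\|_{\rm as}$ whenever $(|S_{ij}|)$ has row and column sums at most one. Multiplication by $N$ does not increase this norm. For a linear map $\mathcal K$ on matrices, $\|\mathcal K\|$ is the norm induced by $\|\cdot\|_F$.

Let $Q_c$ project onto the zero-sum vectors supported on $V_c$, so that $N^\perp:=I-N=\sum_cQ_c$. Define
$$
\mathcal PF=\sum_cQ_cFQ_c,\qquad \mathcal H=\{Y:\mathcal PY=Y,\ \operatorname{Tr}Y=0\},\qquad \mathcal T=\{F:N^\perp FN^\perp=0\}.
$$
Let $\mathcal P_0$ and $\mathcal P_{\mathcal T}$ be the orthogonal projections onto $\mathcal H$ and $\mathcal T$. Elements of $\mathcal T$ have rank at most $2k$, and $\|\mathcal P_{\mathcal T}F\|_F\le\sqrt{2k}\|F\|_{\rm op}$. Write $F_{\rm in}$ for the restriction of $F$ to the diagonal blocks. Expanding $Q_cFQ_c$ gives
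$$
\|\mathcal PF\|_1\le4\|F_{\rm in}\|_1,\qquad \|F_{\rm in}-\mathcal PF\|_{\rm as}\le3\|F_{\rm in}\|_1/m. \tag{3}
$$

Set $W'=W+\sigma Z$, $\mathcal DF=WF-FW'$ and $\mathcal F=\kappa-\mathcal D^2$. Then $\mathcal D$ is self-adjoint, $\mathcal DI=-\sigma Z$, and $AX-XB=[M,X]+\mathcal DX$.

Let $\mathbb O_0$ be the group of orthogonal matrices that fix the range of $N$ pointwise and commute with every $Q_c$. Let $\mathbb O$ be generated by $\mathbb O_0$ and the permutations that map communities to communities. Conjugation by $\mathbb O$ preserves the law of $\omega=(W,Z)$.

**Lemma 3.** *There is an $\mathbb O$-invariant event $\Omega$, of probability at least $1-n^{-20}$, on which the following hold.*

*(a) $\|W\|_{\rm op},\|Z\|_{\rm op}\le3$. For every $c$, the compressions of $W$, $Z$, $W^2-I$, $Z^2-I$ and $WZ$ to the range of $N+Q_c$ have operator norm at most $Ck^{-1/2}$.*

*(b) $\|\mathcal P\mathcal FY\|_F\le C\epsilon\|Y\|_F$ for all $Y\in\mathcal H$. Hence $\mathcal G:=(\mathcal P_0\mathcal D^2|_{\mathcal H})^{-1}\mathcal P_0$ exists, and $\|\mathcal G-\kappa^{-1}\mathcal P_0\|\le C\epsilon$.*

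*(c) $\|\mathcal GF\|_{\rm op}\le C(\log n)\|F\|_{\rm op}$ for all $F$.*

Lemmas 3–5 are proved in Appendix B. From now on, all probabilities and expectations are conditional on $\Omega$.

The map $\mathcal Q=1-\mathcal D\mathcal G\mathcal D$ is the orthogonal projection onto $(\mathcal D\mathcal H)^\perp$. Since $\mathcal DZ=WZ-ZW-\sigma Z^2$, part (a) gives $\|\mathcal P_0\mathcal DZ\|_{\rm op}\le Ck^{-1/2}$. Parts (a) and (c) then give
$$
\begin{gathered}
\|\mathcal QZ-Z\|_{\rm op}\lesssim k^{-1/2},\qquad \|\mathcal QZ\|_F^2=(1+o(1))n,\\
\|\mathcal DN\|_F^2=\kappa k+O(\sqrt k),\qquad \langle Z,\mathcal DN\rangle=-\sigma k+O(\sqrt k).
\end{gathered}\tag{4}
$$

A *word* is a linear combination, with bounded coefficients, of boundedly many products of bounded length in $\mathcal D,\mathcal G,\mathcal P_0$. Words are equivariant under $\mathbb O$, and their adjoints are words. A word $\mathcal K$ has $\|\mathcal K\|\le C$. It has norm $\tilde O(1)$ for the operator norm and, by duality, for the nuclear norm. The identity $\mathcal G_\omega-\mathcal G_{\omega'}=\mathcal G_\omega(\mathcal D_{\omega'}^2-\mathcal D_\omega^2)\mathcal G_{\omega'}$ and telescoping give
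$$
\|(\mathcal K_\omega-\mathcal K_{\omega'})F\|_F\lesssim\|\omega-\omega'\|_F\|F\|_{\rm op}\qquad(\omega,\omega'\in\Omega). \tag{5}
$$
A real $\lambda$-Lipschitz function $g$ on $\Omega$ extends to all $\omega$ with the same constant. Gaussian concentration therefore yields
$$
\mathbb P\big(|g-\mathbb Eg|>C\lambda(1+u)/\sqrt n\big)\le4e^{-u^2}. \tag{6}
$$
We write $\bar{\mathcal K}=\mathbb E\mathcal K$.

**Lemma 4.** *For each word $\mathcal K$, with high probability, simultaneously for all matrices $F$,*
$$
\|(\mathcal K-\bar{\mathcal K})F\|_{\rm as}\lesssim n^{-1/2}\|F\|_1+\|F\|_F .
$$

The uniformity in $F$ lets us apply this bound to the minimizer and to its Lagrange multipliers. We need it for $\mathcal U=\mathcal F(1-\mathcal G\mathcal D^2)$, its adjoint, and $\mathcal V=\mathcal F\mathcal G$.

**Lemma 5.**

*(a) If $F=\sum_{c\ne c'}Q_cFQ_{c'}$, then $N^\perp(\bar{\mathcal U}F)N^\perp=\alpha F+\alpha'F^\top$, with $|\alpha|+|\alpha'|\le C/k$.*

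*(b) $\|N^\perp(\bar{\mathcal V}F)N^\perp\|_{\rm as}\le C\epsilon\|F_{\rm in}\|_{\rm as}$ for all $F$.*

*(c) With high probability, there are scalars $\theta,\theta'$ such that*
$$
\|N^\perp(\mathcal UN)N^\perp-\theta I\|_{\rm as}\lesssim\sqrt k,\qquad \|N^\perp(\mathcal UI)N^\perp-\theta'I\|_{\rm as}\lesssim\sqrt n .
$$

We also use that every $\mathbb O$-invariant matrix has the form $\theta N^\perp+NFN$.

### 3.2 Primal–dual argument

The proof has seven parts. None of the high-probability events depends on the choice of minimizer.

***Optimality conditions.*** Write $X=X^\star$, $\Gamma=[M,X]$ and $E=\Gamma+\mathcal DX$. The KKT conditions give $AE-EB=R+u\mathbf 1^\top+\mathbf 1v^\top$, where $R\ge0$ entrywise and $R_{ij}X_{ij}=0$. Hence
$$
N^\perp(\mathcal DE)N^\perp=N^\perp RN^\perp,\qquad \langle R,X'\rangle=\langle E,AX'-X'B-E\rangle \tag{7}
$$
for every real matrix $X'$ with unit row and column sums.

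Define the leak $L=X-X_{\rm in}$, and put $L^\circ=N^\perp LN^\perp$ and $\hat L=X-N-\mathcal PX$. Off the diagonal blocks, $\hat L$ equals $L$. Inside block $c$,
$$
\hat L_{ij}=\big(\bar\ell_c-\ell_i(X)-\ell_j(X^\top)\big)/m,
$$
where $\bar\ell_c$ is the average of $\ell_i(X)$ over $V_c$. Thus $\mathcal P\hat L=0$ and $\Gamma=[M,\hat L]$. Together with (2), summed over $i$, we obtain
$$
\|\hat L\|_1\le4\|L\|_1\le8n\|\Gamma\|_F/\gamma,\qquad \|\hat L_{\rm in}\|_{\rm as}\le3\|L\|_1/m. \tag{8}
$$

Put $t=\operatorname{Tr}(\mathcal PX)/(n-k)\in[-1,1]$ and $Y=\mathcal P_0X$. Then
$$
X=X_0+Y,\qquad X_0=(1-t)N+tI+\hat L.
$$
Applying $\mathcal P_0$ to the first identity in (7) and solving for $Y$ gives
$$
Y=\mathcal G(R-\mathcal D^2X_0-\mathcal D\Gamma),\qquad E=\mathcal Q(\mathcal DX_0+\Gamma)+\mathcal D\mathcal GR. \tag{9}
$$

***A priori bounds.*** Since $N$ is feasible, $\|E\|_F\le\|\mathcal DN\|_F\le C\sqrt k$. Since $\Gamma=\mathcal P_{\mathcal T}(E-\mathcal DX)$ and $\|X\|_{\rm op}\le1$, both $\|\Gamma\|_F$ and $\|\mathcal DX\|_F$ are at most $C\sqrt k$. By (8), $n^{-1/2}\|L\|_1\le C\sqrt k\,\beta$.

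We have $X-L^\circ-tI=Y+\mathcal P_{\mathcal T}X-tN$ and $\mathcal Q\mathcal DY=0$. Therefore
$$
\|\mathcal Q\mathcal D(L^\circ+tI)\|_F\le C\sqrt k. \tag{10}
$$
Note that $\mathcal D\mathcal Q\mathcal D=\kappa-\kappa\mathcal G\mathcal D^2-\mathcal U$, and that $L^\circ$ is orthogonal to $\mathcal H$ and to $I$. Pairing (10) with $\mathcal DL^\circ$ gives
$$
\kappa\|L^\circ\|_F^2\le\langle L^\circ,\mathcal U(L^\circ+tI)\rangle+C\sqrt k\|L^\circ\|_F .
$$
By Lemma 5(a) and the invariance of $\bar{\mathcal U}I$, the mean $\bar{\mathcal U}$ contributes at most $Ck^{-1}\|L^\circ\|_F^2$ to the first term.

The absolute row and column sums of $L^\circ+tI$ are at most 5. Lemma 4 for $\mathcal U^*$ therefore bounds the rest of that term by $\tilde O(n^{-1/2}\|L\|_1+\|L^\circ\|_F)$. Hence $\|L^\circ\|_F\lesssim\beta$. Using $\hat L=L^\circ+\mathcal P_{\mathcal T}X-N$, and then (10) and (4), we get
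$$
\|L\|_F\le\|\hat L\|_F\lesssim\beta,\qquad |t|\lesssim\beta/(\sigma\sqrt n)\lesssim k^{a+1-K}. \tag{11}
$$

***The sign constraints inside communities carry little weight.*** The main step is the following lemma, proved in Section 4.

**Lemma 6.** *With high probability,*
$$
\|\Gamma\|_F\le C\sqrt r,\qquad n^{-1/2}\|\hat L\|_1\lesssim\beta,\qquad n^{-1/2}\|R_{\rm in}\|_1\lesssim\beta+\sqrt n|t|.
$$
*Moreover, $\|E\|_F^2=(\kappa+o(1))k$ in case (i), and $\|E\|_F^2\ge k^{-5a}$ in case (ii).*

Since $\Gamma$ has rank at most $2r$, it follows that $\|\Gamma\|_{\rm nuc}\le Cr$.

***The diagonal coefficient is large.*** Take $X'=I$ in (7) and insert (9):
$$
\begin{aligned}
\operatorname{Tr}R+\|E\|_F^2={}&\sigma^2t\|\mathcal QZ\|_F^2-\sigma(1-t)\langle\mathcal QZ,\mathcal DN\rangle-\sigma\langle\mathcal QZ,\Gamma\rangle\\
&-\sigma\langle\mathcal D\mathcal QZ,\hat L\rangle-\sigma\langle\mathcal G\mathcal DZ,R_{\rm in}\rangle .
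\end{aligned}
$$
By (4), $\langle\mathcal QZ,\mathcal DN\rangle=-\sigma k+\tilde O(\sqrt k)$ and $|\langle\mathcal QZ,\Gamma\rangle|\le Cr$.

By (5) and (6), all entries of $\mathcal D\mathcal QZ$ and $\mathcal G\mathcal DZ$ lie within $\tilde O(n^{-1/2})$ of their means. Both means are $\mathbb O$-invariant. The mean of $\mathcal G\mathcal DZ$ lies in $\mathcal H$, so it vanishes. The mean of $\mathcal D\mathcal QZ$ is $\theta N^\perp+NFN$, where $N^\perp$ is orthogonal to $\hat L$ and $\|NFN\|_\infty\lesssim1/m$.

By Lemma 6, the last two terms of the display are thus $\tilde O(\sigma\beta+\sigma\sqrt n|t|)$. Since $\sigma\sqrt n\ge k^K$, we conclude that
$$
(1+o(1))\,\sigma^2nt=\operatorname{Tr}R+\Big(\|E\|_F^2-\sigma^2k+\tilde O(\sigma\beta)\Big). \tag{12}
$$
The bracket equals $(2+o(1))k$ in case (i), and is at least $k^{-5a}/2$ in case (ii). As $\operatorname{Tr}R\ge0$, both cases give
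$$
nt\ge k/C,\qquad \tilde O(\beta)=o(nt),\qquad \operatorname{Tr}R\le(1+o(1))\sigma^2nt. \tag{13}
$$

***Linearization.*** Put $H=N^\perp(\kappa X-\mathcal DE)N^\perp$. By (9),
$$
\kappa X-\mathcal DE=(1-t)\,\mathcal UN+t\,\mathcal UI+\mathcal U\hat L+\mathcal V\mathcal PR-(\mathcal V+1)\mathcal D\Gamma .
$$
We bound the assignment norm of each term, after multiplying it by $N^\perp$ on both sides.

- By Lemma 5(c), the first two terms are within $\tilde O(\sqrt k+\sqrt n\,t)$ of a multiple of $I$.
- The last term has nuclear norm $\tilde O(r)$.
- By Lemma 4, (11) and Lemma 6, $(\mathcal U-\bar{\mathcal U})\hat L$ contributes $\tilde O(\beta)$.
- For $\bar{\mathcal U}\hat L$, split $\hat L$ according to $N$ and $N^\perp$. The part $L^\circ$ contributes at most $Ck^{-1}\|L\|_{\rm as}$, by Lemma 5(a). The mixed parts contribute zero, because they are odd under conjugation by $N-N^\perp\in\mathbb O$. The part $N\hat LN$ has nuclear norm at most $\|\hat L\|_1/m\lesssim\beta$.
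- By (7), $\|\mathcal PR\|_F=\|\mathcal P\mathcal DE\|_F\le C\sqrt k$. By (3) and Lemmas 4, 5(b) and 6, the term $\mathcal V\mathcal PR$ contributes $\tilde O(\beta+\sqrt n\,t+\epsilon\|R_{\rm in}\|_{\rm as})$.

Let $\eta$ be a sufficiently large polylogarithmic multiple of
$$
\beta+\sqrt n\,t+\epsilon\|R_{\rm in}\|_{\rm as}+k^{-1}\|L\|_{\rm as}.
$$
We have shown that $\|H-\tau I\|_{\rm as}\le\eta$ for some scalar $\tau$.

By (7), $H_{\rm in}=\kappa(X_{\rm in}-N-\hat L_{\rm in})-\mathcal PR$. By (3) and (8), after enlarging $\eta$,
$$
\|\kappa(X_{\rm in}-N)-R_{\rm in}-\tau I\|_{\rm as}\le\eta. \tag{14}
$$
Since $\operatorname{Tr}X=k+t(n-k)+\operatorname{Tr}\hat L$, taking the trace in (14) shows that we may choose $\tau=\kappa t-\operatorname{Tr}(R)/n$. This costs a constant factor in $\eta$. By (13), this $\tau$ is positive.

***Removing the multipliers and the leak.*** Where $R_{\rm in}$ is positive, $X$ vanishes. The corresponding entry of the matrix in (14) is then at most $-R_{ij}$. Hence $\|R_{\rm in}\|_{\rm as}\le\eta$.

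Next, let $S$ be a partial permutation matrix supported on positive entries of $L$. Let $s_{cc'}$ be its number of entries in block $(c,c')$. Form $S'$ by replacing each nonzero block of $S$ with the rank-one matrix having the same row and column sums. The nonzero entries of $S'$ in that block equal $1/s_{cc'}$, and $\|S'\|_F\le k$.

We have $S-S'=N^\perp(S-S')N^\perp$ and $\langle S,R\rangle=0$. So (7) gives
$$
\kappa\langle S-S',L\rangle\le\kappa\langle S-S',L\rangle+\langle S',R\rangle=\langle S-S',H-\tau I\rangle\le2\eta. \tag{15}
$$
It follows that $\|L\|_{\rm as}\le\eta+k\|L\|_F$. By (11), the last two terms in the definition of $\eta$ can now be absorbed. We obtain
$$
\eta\lesssim\beta+\sqrt n\,t,\qquad \eta=o(nt),\qquad \|X_{\rm in}-N-tI\|_{\rm as}\le C\eta .
$$
If every nonzero $s_{cc'}$ is at least $n^{3/4}$, then $\langle S',L\rangle\le n^{-3/4}\|L\|_1=o(nt)$. In that case (15) gives $\langle S,L\rangle=o(nt)$.

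***Concluding.*** Take any matching of rows to columns. Among its pairs with $L_{ij}>0$, discard those lying in blocks that contain fewer than $n^{3/4}$ such pairs. At most $k^2n^{3/4}=o(n)$ pairs are discarded. By the previous part, the remaining pairs satisfy
$$
\sum|X_{ij}-N_{ij}-t\mathbf 1_{i=j}|\le\zeta nt, \tag{16}
$$
where $\zeta=o(1)$ does not depend on the matching.

Call a pair bad if its summand exceeds $\sqrt\zeta\,t$. By (16), a maximal matching of bad pairs has size $o(n)$. Its endpoints meet every bad pair, and deleting them gives the set $\mathcal I$. The value of $t$ follows from (12), since $\operatorname{Tr}R\le\eta$. This proves item 2.

Now let $J$ be the set of rows discarded from the matching $\hat\pi$. Choose a permutation that agrees with $\hat\pi$ on $J$ and is the identity outside $J\cup\hat\pi(J)$. On the rows outside $J$, its score is at least $(n-2|J|)(1/m+t)-o(nt)$. By (16), the score of $\hat\pi$ on those rows is at most
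$$
k+t\,\#\{i:\hat\pi(i)=i\}+o(nt).
$$
Since $\hat\pi$ is optimal and $1/m\le Ct$, item 1 follows.

Finally, $\operatorname{Tr}X$ and $\|X\|_F^2$ are both at most $\|X\|_{\rm as}\lesssim nt+k\beta$. This is $o(n)$ by (11), which proves item 3. ∎

### 3.3 Discussion

The mean confines almost all the mass of $X^\star$ to the diagonal blocks. There, the fluctuating part of the quadratic form has relative size about $k^{-1/2}$. The form therefore acts as a ridge penalty in every direction except that of $I$, where its curvature is $\sigma^2$. The leading signal is $(WNW')_{ij}$, the inner product of the community signatures of $i$ and $j$.

The leak cannot simply be neglected. The minimizer can use it to cancel part of the noise, which makes the problem nonlinear. Section 4 keeps this effect in an auxiliary problem and controls the rest by duality.

## 4. Proof of Lemma 6

Let $\mathcal C=\{[M,X']:X'\in\mathcal B_n\}\subset\mathcal T$. Let $\tilde E$ be the element of minimal Frobenius norm in the convex set $\mathcal DN+\mathcal D\mathcal H+\mathcal C$. For some $\tilde\Gamma\in\mathcal C$, we can write
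$$
\Theta=\mathcal DN+\tilde\Gamma,\qquad \tilde Y=-\mathcal G\mathcal D\Theta,\qquad \tilde E=\mathcal Q\Theta=\Theta+\mathcal D\tilde Y .
$$
The next lemma, proved in Appendix A, says that this solution is spread evenly over its entries.

**Lemma 7.** *With high probability:*

*(a) $\|\tilde E\|_F\ge\frac12\|\Theta\|_F$, $\ \|\tilde E-\mathcal DN\|_F\le C\sqrt r$, and $\|\tilde E\|_{\rm nuc}\lesssim k$.*

*(b) $\tilde\Gamma=[M,\tilde X]$ for some $\tilde X\in\mathcal B_n$ such that $\tilde L:=\tilde X-N-\mathcal P\tilde X$ satisfies*
$$
\|\tilde L\|_1\le Cn\sqrt r/\gamma,\qquad \|\tilde L\|_F\lesssim k^2/\gamma,\qquad \|\tilde L_{\rm in}\|_\infty\le1/(4m).
$$

*(c) $\|(1-\mathcal P)\mathcal D\tilde E\|_\infty\lesssim\sqrt r/m$.*

*(d) $\tilde Y=Y_1+Y_2$, with $Y_1,Y_2\in\mathcal H$, $\|Y_1\|_\infty\le1/(4m)$ and $\|Y_2\|_F^2\lesssim k/\sqrt m$.*

Put $\delta=\|E-\tilde E\|_F$. We apply (7) to $X'=N+\tilde Y+\tilde L$, which has unit row and column sums and satisfies $AX'-X'B=\tilde E+\mathcal D\tilde L$.

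The matrix $X'-Y_2$ is nonnegative, and it is at least $1/(2m)$ on the diagonal blocks. Also $\langle R,Y_2\rangle=\langle E-\tilde E,\mathcal DY_2\rangle$, because $\tilde E\perp\mathcal D\mathcal H$. Therefore
$$
\frac{\|R_{\rm in}\|_1}{2m}-C\delta\|Y_2\|_F\le\langle R,X'\rangle=-\delta^2-\langle\tilde E,E-\tilde E\rangle+\langle E,\mathcal D\tilde L\rangle .
$$
The convex set defining $\tilde E$ contains $E-\mathcal D(\hat L+tN^\perp)$. By minimality,
$$
\langle\tilde E,E-\tilde E\rangle\ge\langle\mathcal D\tilde E,\hat L\rangle+t\langle\tilde E,\mathcal DN^\perp\rangle.
$$
Furthermore, $\langle E,\mathcal D\tilde L\rangle\le\langle\mathcal D\tilde E,\tilde L\rangle+C\delta\|\tilde L\|_F$.

Both $\hat L$ and $\tilde L$ are annihilated by $\mathcal P$. Lemma 7, (8) and Young's inequality therefore give
$$
\frac{\|R_{\rm in}\|_1}{m}+\delta^2\lesssim\frac{k\sqrt r\,(\|\Gamma\|_F+\sqrt r)}{\gamma}+\frac{k^4}{\gamma^2}+\frac{k}{\sqrt m}+k|t|. \tag{17}
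$$
With $\|\Gamma\|_F\le C\sqrt k$ and (11), this implies $\delta\le k^{-3a}$.

Let $\mathcal P_M$ be the orthogonal projection onto the matrices whose compression to $\ker M$ vanishes. It satisfies $\|\mathcal P_MF\|_F\le\sqrt{2r}\|F\|_{\rm op}$, and
$$
\Gamma=\mathcal P_M\big((E-\tilde E)+(\tilde E-\mathcal DN)+\mathcal D(N-X)\big).
$$
Hence $\|\Gamma\|_F\le C\sqrt r$. Substituting this into (8) and (17) gives the two $\ell_1$ bounds.

It remains to estimate $\|E\|_F$. In case (i) we have $r=o(k)$, so the claim follows from Lemma 7(a) and (4).

In case (ii), note that $N\Theta N=-\sigma NZN+[M,N\tilde XN]$. With high probability, $\|NZN\|_F\le Ck/\sqrt n$. The doubly stochastic matrix $N\tilde XN$ has the same total leak as $\tilde X$, so (2) gives
$$
\|\tilde L\|_1\le Cn\big(\|\Theta\|_F+k/\sqrt n\big)/\gamma.
$$
Now pair the identity $N^\perp\Theta N=N^\perp WN-N^\perp\tilde LM$ with $N^\perp WN$. By Lemma 3(a), this last matrix has squared norm $(1+o(1))k$. Its rows have norm $\tilde O(m^{-1/2})$ by Gaussian tail bounds, so $\|N^\perp WM\|_\infty\lesssim\|M\|_{\rm op}/m$. Therefore
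$$
k\lesssim\sqrt k\,\|\Theta\|_F+k\,\frac{\|M\|_{\rm op}}{\gamma}\Big(\|\Theta\|_F+\frac{k}{\sqrt n}\Big).
$$
Since $\|M\|_{\rm op}/\gamma\le k^{2a}$, we get $\|\Theta\|_F\gtrsim k^{-2a}$. Finally, $\|E\|_F\ge\frac12\|\Theta\|_F-\delta$ gives $\|E\|_F^2\ge k^{-5a}$. ∎

## 5. Conclusion

In Gaussian block models with enough distinguishable communities, the Birkhoff relaxation aligns the graphs long after its minimizer has left the planted permutation. For low-rank means it does so at every constant noise level. This establishes, in these models, the separation between Frobenius proximity and recovery that was anticipated in [10].

The proof does not reach the centered model, where we expect a constant fraction of the sign constraints to be active. Boundedly many communities, unequal community sizes and Bernoulli edges are also not treated.

## References

1. Y. Aflalo, A. Bronstein, R. Kimmel. On convex relaxation of graph isomorphism. *PNAS* 112, 2015.
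2. E. Araya, H. Tyagi. Graph matching via convex relaxation to the simplex. arXiv:2310.20609.
3. S. Chai, M. Z. Rácz. Efficient graph matching for correlated stochastic block models. arXiv:2412.02661.
4. J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.
5. Z. Fan, R. Ma. Kronecker-product random matrices and a matrix least squares problem. arXiv:2406.00961.
6. Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations I. *Found. Comput. Math.* 23, 2023.
7. M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 2007.
8. V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe, G. Sapiro. Graph matching: relax at your own risk. arXiv:1405.3133.
9. C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. arXiv:2110.05000.
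10. L. Massoulié, S. M. Varma, L. Vassaux, I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581.
11. M. Z. Rácz, A. Sridhar. Correlated stochastic block models: exact graph matching with applications to recovering communities. arXiv:2107.06767.
12. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
13. S. M. Varma, I. Waldspurger, L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323.
14. J. Yang, D. Shin, H. W. Chung. Efficient algorithms for exact graph matching on correlated stochastic block models with constant correlation. arXiv:2305.19666.

## Appendix A. Proof of Lemma 7

### A.1 Stability and row norms

For $F\in\mathcal T$,
$$
\mathcal P\mathcal DF=\mathcal P(WNFN^\perp-N^\perp FNW'). \tag{18}
$$
By Lemma 3(a), $\|\mathcal P\mathcal D\mathcal P_{\mathcal T}\|\le Ck^{-1/2}$. Hence $\mathcal J=\mathcal P_{\mathcal T}\mathcal D\mathcal G\mathcal D\mathcal P_{\mathcal T}$ satisfies $\|\mathcal J\|\le C/k$.

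The matrix $\Theta$ is the unique minimizer of $\|\mathcal Q\Theta\|_F^2=\langle\Theta,(1-\mathcal J)\Theta\rangle$ over $\mathcal DN+\mathcal C$. Since $0\in\mathcal C$, we have $\|\Theta\|_F\le C\sqrt k$. Consequently $\|\mathcal J\Theta\|_F+\|\tilde Y\|_F\le C$. The optimality condition reads
$$
\tilde\Gamma=\operatorname{proj}_{\mathcal C}(\mathcal J\Theta-\mathcal DN). \tag{19}
$$
As $\mathcal C$ lies in the range of $\mathcal P_M$, this gives $\|\tilde\Gamma\|_F\le\|\mathcal P_M(\mathcal J\Theta-\mathcal DN)\|_F\le C\sqrt r$. Part (a) follows, using $\|\Theta\|_{\rm nuc}\le Ck$ for the nuclear bound.

Projections onto convex sets are nonexpansive. For two samples $\omega,\omega'\in\Omega$, (19) therefore yields
$$
\|\Theta_{\omega'}-\Theta_\omega\|_F\le4\|(\mathcal D_{\omega'}-\mathcal D_\omega)N\|_F+2\|(\mathcal J_{\omega'}-\mathcal J_\omega)\Theta_\omega\|_F. \tag{20}
$$
By (5), the matrices $\Theta$, $\tilde\Gamma$, $\mathcal J\Theta$, and $\mathcal K\Theta$ for any word $\mathcal K$, are $\tilde O(\sqrt k)$-Lipschitz in $\omega$.

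The set $\mathcal C$ is invariant under swapping two rows of the same community. By nonexpansiveness, the difference between two such rows of $\tilde\Gamma$ is no longer than the corresponding difference in $\mathcal J\Theta-\mathcal DN$. Summing over pairs of rows gives
$$
\|Q_c\tilde\Gamma\|_F\le\|Q_c(\mathcal J\Theta-\mathcal DN)\|_F\le C.
$$
The same holds for columns. Hence
$$
\|Q_c\Xi\|_F+\|\Xi Q_c\|_F\le C\qquad\text{for }\Xi\in\{\Theta,\mathcal J\Theta,\mathcal DN\}. \tag{21}
$$

Put $f_i=N^\perp e_i$. Let $\Xi$ be an $\tilde O(\sqrt k)$-Lipschitz matrix or vector that is equivariant under permutations inside communities. Its rows within a community have norms with the same law. By (6), with probability $1-O(n^{-5})$,
$$
\|e_i^\top\Xi\|_2\lesssim\frac{1+\sup_\Omega\|\Xi\|_F}{\sqrt m},\qquad \|f_i^\top\Xi\|_2\lesssim\frac{1+\sup_\Omega\|Q_{c(i)}\Xi\|_F}{\sqrt m}. \tag{22}
$$
The same bounds hold for columns.

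### A.2 An entrywise bound

Fix $i\ne j$ and a word $\mathcal K$. Suppose that $\|Q_{c(i)}(\mathcal K\Theta)Q_{c(j)}\|_F\le b$ and $\|\mathcal K\mathcal P_{\mathcal T}\|\le\lambda$ on $\Omega$. Put $p=m$ if $c(i)=c(j)$, and $p=n$ otherwise. We claim that, with probability $1-O(n^{-5})$,
$$
|f_i^\top(\mathcal K\Theta)f_j|\lesssim\frac bm+\frac1{\sqrt m}\Big(\frac1{\sqrt n}+\lambda\sqrt{k/p}\Big). \tag{23}
$$
The map $\Theta$ is not equivariant under rotations. We show that it is nearly equivariant under rotations that move only a few directions.

Let $(u,v)$ be the image of $(f_i,f_j)$ under an independent Haar element of $\mathbb O_0$. Choose $O\in\mathbb O_0$ that sends $(f_i,f_j)$ to $(u,v)$ and is the identity on the orthogonal complement of these four vectors. Then $\omega'=O^\top\omega O$ has the law of $\omega$.

With the stated probability, the four vectors are nearly orthonormal. Each of them, applied on either side of a matrix $\Xi$ from (21), gives a vector of norm $\tilde O(m^{-1/2})$. For $f_i,f_j$ this is (22), and for $u,v$ it is concentration on the sphere. Consequently,
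$$
\|O\Xi O^\top-\Xi\|_F=\|O^\top\Xi O-\Xi\|_F\lesssim m^{-1/2}.
$$
Write $\Theta=\Theta_\omega$. Equivariance gives
$$
\mathcal D_{\omega'}N=O^\top(\mathcal D_\omega N)O,\qquad \mathcal J_{\omega'}\Theta=O^\top\mathcal J_\omega(O\Theta O^\top)O.
$$
So (20) yields $\|\Theta_{\omega'}-O^\top\Theta O\|_F\lesssim m^{-1/2}$. Equivariance of $\mathcal K$ gives
$$
f_i^\top(\mathcal K_{\omega'}\Theta_{\omega'})f_j=u^\top(\mathcal K_\omega\Theta)v+\big\langle\mathcal P_{\mathcal T}\mathcal K_{\omega'}^*(f_if_j^\top),\ \Theta_{\omega'}-O^\top\Theta O\big\rangle .
$$
The first term is $\tilde O(b/m)$, by concentration on the sphere in $u$ and then in $v$.

For the second term, put $y_{ij}=\|\mathcal P_{\mathcal T}\mathcal K^*(f_if_j^\top)\|_F$. This function is $\tilde O(1)$-Lipschitz, and
$$
\sum_{i,j}y_{ij}^2\le\lambda^2\dim\mathcal T\le2nk\lambda^2.
$$
At least $np/2$ pairs give the same law as $(i,j)$. By (6), $y_{ij}\lesssim n^{-1/2}+\lambda\sqrt{k/p}$. This proves (23).

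### A.3 Proof of parts (b)–(d)

**Part (b).** Choose any $\tilde X\in\mathcal B_n$ with $[M,\tilde X]=\tilde\Gamma$. Apply (2) to $\tilde X$ and to its transpose, and (22) to $\tilde\Gamma$. This shows that all row and column leaks are at most some $\ell\lesssim k/\gamma$.

Replace each off-diagonal block of $\tilde X$ by the nonnegative rank-one matrix with the same row and column sums. This leaves $[M,\tilde X]$ unchanged, and each such block now has Frobenius norm at most $\ell$. The three bounds follow from (8) and the formula preceding it.

**Part (c).** Let $G=\mathcal D\tilde E=\mathcal D^2N+\mathcal D(\tilde E-\mathcal DN)$, so that $\|G\|_{\rm op}\le C\sqrt r$. By Lemma 3(a),
$$
\|Q_c(\mathcal D^2N)Q_{c'}\|_F=2\|Q_cWNW'Q_{c'}\|_F\le Ck^{-1/2}. \tag{24}
$$
Apply (23) with $\mathcal K=\mathcal D\mathcal Q$, $b=C\sqrt r$, $\lambda=C$ and $p=n$. It bounds the entries of $Q_cGQ_{c'}$, for $c\ne c'$, by $\tilde O(\sqrt r/m)$.

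Next apply (22) to the vectors $G\mathbf 1_{V_c}/\sqrt m$ and $G^\top\mathbf 1_{V_c}/\sqrt m$. It gives the same bound for the entries of $GN$ and $NG$. Together, these estimates control all of $(1-\mathcal P)G$.

**Part (d).** Since $\|\mathcal P_0F\|_\infty\le C\|F\|_\infty$, it suffices to write $\tilde Y=\mathcal P_0(F_1+F_2)$ with
$$
\|F_1\|_\infty\lesssim1/(m\sqrt k),\qquad \|F_2\|_F^2\lesssim k/\sqrt m.
$$
We have $-\tilde Y=\kappa^{-1}\mathcal P_0\mathcal D\Theta+G'$, where $G'=(\mathcal G-\kappa^{-1}\mathcal P_0)\mathcal D\Theta\in\mathcal H$.

For $G'$, apply (23) with $b=C\epsilon$, $\lambda=C\epsilon/\sqrt k$ and $p=m$. It shows that the off-diagonal entries of $G'$ can be placed in $F_1$. The diagonal can be placed in $F_2$, because $\sum_i|G'_{ii}|\le\|G'\|_{\rm nuc}\lesssim k$, while $\max_i|G'_{ii}|\lesssim m^{-1/2}$ by (22).

For the remaining term we use (18). The norm bound for GOE matrices and a union bound give, with high probability,
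$$
\|(Wh)_J\|_2\le C\|h\|_2\sqrt{(k+|J|\log n)/n}
$$
for all $J\subset[n]$ and all $h$ in the range of $N$. The same holds for $W'$. Let $J$ be the set of entries of $Wh$ larger in absolute value than $2C\|h\|_2\sqrt{(\log n)/n}$. The display then gives $\|(Wh)_J\|_2\le2C\|h\|_2\sqrt{k/n}$.

Apply this to the columns of $WN\Theta N^\perp$ and the rows of $N^\perp\Theta NW'$. The corresponding vectors $h$ have norm $\tilde O(m^{-1/2})$, by (21) and (22). The small entries are therefore $\tilde O(1/\sqrt{mn})=\tilde O(1/(m\sqrt k))$. The large entries have total squared norm at most $C\|\Theta\|_F^2k/n\le k/\sqrt m$. ∎

## Appendix B. Proofs of the Linear Estimates

### B.1 Proof of Lemma 3

Let $\Omega$ be the event on which the inequalities in (a) and the first inequality in (b) hold. It is $\mathbb O$-invariant.

**Part (a).** The range of $N+Q_c$ has dimension $d\le2m$. In an adapted basis, the compressions of $W$ and $Z$ are GOE matrices of size $d$ with variance $1/n$. The two complementary blocks together form an $(n-d)\times2d$ matrix of independent $\mathcal N(0,1/n)$ entries. By the standard singular value bounds for Gaussian matrices, the compressions have norm $O(\sqrt{m/n})$. Likewise, the Gram matrix of the complementary blocks is within $O(\sqrt{m/n})$ of the identity. Both statements hold with probability $1-O(e^{-m})$, and they imply (a).

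**Part (b).** This is an expansion property of the kind known for random quantum channels [7]. By (a), it suffices to bound $\mathcal P(WYW)$ and $\mathcal P(WYZ)$.

Write $W_{cc'}=Q_cWQ_{c'}$, define $Z_{cc'}$ likewise, and put $Y_c=Q_cYQ_c$. Condition on all the blocks $W_{cc'},Z_{cc'}$ having norm at most $Ck^{-1/2}$. This event has probability $1-O(k^2e^{-m})$, and conditioning on it preserves independence.

In $\mathcal P(WYW)$, the terms $W_{cc}Y_cW_{cc}$ contribute $O(1/k)\|Y\|_F$. The rest is a sum over $c<c'$ of the independent self-adjoint maps
$$
Y\mapsto W_{cc'}Y_{c'}W_{c'c}+W_{c'c}Y_cW_{cc'} .
$$
Each has norm $O(1/k)$ and involves only two blocks, so the variance parameter is $O(1/k)$.

The matrix Bernstein inequality [12] applies to independent centered self-adjoint summands in dimension $d$, with norms at most $b$ and variance parameter $v$. It bounds the probability that the sum has norm above $u$ by $2d\exp(-u^2/(2v+2bu/3))$. Here it shows that the deviation from the mean is $O(\epsilon)$.

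By rotation invariance, the mean sends $Y$ to $\theta\sum_c(\operatorname{Tr}Y-\operatorname{Tr}Y_c)Q_c$, with $\theta=O(1/n)$. This map has norm $O(1/k)$ on $\mathcal H$. The same argument applies to $\mathcal P(WYZ)$, whose off-diagonal terms have mean zero.

**Part (c).** Put $Y_0=\mathcal P_0F$ and $Y_{s+1}=\kappa^{-1}\mathcal P_0\mathcal FY_s$, so that $\mathcal GF=\kappa^{-1}\sum_sY_s$. By (b), $\|Y_s\|_F\le2^{-s}\sqrt n\|F\|_{\rm op}$. By (a) and the inequality $2\sqrt{1+\sigma^2}\le\kappa$,
$$
\|\kappa^{-1}\mathcal P\mathcal FY_s\|_{\rm op}\le(1+Ck^{-1/2})\|Y_s\|_{\rm op}.
$$
Removing the trace costs at most $\|\kappa^{-1}\mathcal P\mathcal FY_s\|_F/\sqrt{n-k}\le2^{-s}\|F\|_{\rm op}$ in operator norm. Since $k\ge\log^2n$, we get $\|Y_s\|_{\rm op}\le C\|F\|_{\rm op}$ for all $s\le\log_2n$. The Frobenius bound handles the remaining terms of the series. ∎

### B.2 Proof of Lemma 4

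Fix a signed permutation matrix $S$. By (5), the matrix $(\mathcal K^*-\bar{\mathcal K}^*)S$ is $\lambda$-Lipschitz with $\lambda=\tilde O(1)$. Let $g_S$ be its Frobenius distance to the cube
$$
\big\{G:\|G\|_\infty\le C\lambda\sqrt{(\log n)/n}\big\}.
$$
Applying (6) to each entry shows that $g_S=0$ with probability at least $1/2$. As $g_S$ is itself $\lambda$-Lipschitz, (6) then gives $\mathbb Eg_S\le C\lambda/\sqrt n$.

Apply (6) once more, with $u^2=3n\log n$, and take a union bound over the $2^nn!$ choices of $S$. With high probability, $g_S\lesssim1$ for every $S$. Each $(\mathcal K^*-\bar{\mathcal K}^*)S$ is therefore the sum of a matrix with entries $\tilde O(n^{-1/2})$ and a matrix with Frobenius norm $\tilde O(1)$. Pairing with $F$ and maximizing over $S$ proves the lemma. ∎

### B.3 Proof of Lemma 5

Under $\mathbb O$, the space $\mathcal T^\perp$ splits into six pairwise inequivalent, absolutely irreducible subspaces:

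- the symmetric matrices, and the antisymmetric matrices, supported on the blocks $Q_c\cdot Q_{c'}$ with $c\ne c'$;
- the symmetric matrices, and the antisymmetric matrices, in the range of $\mathcal P$ with all block traces zero;
- the traceless combinations of the $Q_c$;
- the multiples of $N^\perp$.

By Schur's lemma, the compression of any $\bar{\mathcal K}$ to $\mathcal T^\perp$ is a scalar on each of them.

The projections onto these subspaces are bounded for $\|\cdot\|_{\rm as}$. Indeed, they are built from multiplication by $N$, transposition, restriction to the diagonal blocks, and traces. On the three subspaces that make up $\mathcal H$, the scalars of $\bar{\mathcal V}$ are $O(\epsilon)$ by Lemma 3(b). This proves (b).

For (a), write $\mathcal U=\mathcal F-\kappa\mathcal G\mathcal D^2+\mathcal D^2\mathcal G\mathcal D^2$ and treat the three terms separately.

- Without conditioning, $\mathbb E\,\mathcal FF=(2F^\top+2\operatorname{Tr}(F)I-\kappa F)/n$. Conditioning on $\Omega$ changes this mean by $o(1/n)$ in norm.
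- The second term takes values in $\mathcal H$, so it does not contribute.
- The third term is positive semidefinite, has bounded norm, and has rank at most $nm$. The first two subspaces have dimension at least $n^2/3$, so its scalars on them are $O(m/n)=O(1/k)$.

For (c), the estimate for $\mathcal UI$ follows by applying (6) to each entry. The mean of $N^\perp(\mathcal UI)N^\perp$ is a bounded multiple of $N^\perp$, and $\|N\|_{\rm as}=k$.

Now put $b_{cc'}=\|Q_c(\mathcal UN)Q_{c'}\|_F$. The bound (24) holds for all $c,c'$, and it implies $\|\mathcal G\mathcal D^2N\|_F\le C$. Hence $b_{cc'}\le Ck^{-1/2}+b'_{cc'}$, with $\sum b_{cc'}'^{\,2}\le C$.

The matrix $\mathcal UN$ is exactly equivariant. Conjugate $\omega$ by a Haar element of $\mathbb O_0$. Concentration of bilinear and quadratic forms on the sphere then gives, for all $i,j$,
$$
\big|f_i^\top(\mathcal UN)f_j-\theta_{c(i)}\mathbf 1_{i=j}\big|\lesssim b_{c(i),c(j)}/m,\qquad \theta_c=\operatorname{Tr}(Q_c\,\mathcal UN)/m .
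$$
A permutation with $s_{cc'}$ pairs in block $(c,c')$ satisfies $\sum s_{cc'}=n$ and $\sum s_{cc'}^2\le mn$. By Cauchy–Schwarz, the errors along it sum to $\tilde O(\sqrt k)$.

Finally, $m\theta_c=\langle\mathcal U^*Q_c,N\rangle$ is $\tilde O(\sqrt k)$-Lipschitz, and its mean does not depend on $c$. By (6), replacing every $\theta_c$ by the common mean costs $\tilde O(k\sqrt{k/n})=o(1)$. ∎

## Appendix C. Proof of Proposition 2

Write $\Gamma=[M,X]$.

**Part (a).** The hypothesis is a quantitative form of the friendliness condition of Aflalo, Bronstein and Kimmel [1]. Let $\mathbf x$ be the matrix with rows $x_i^\top$, and put $w_s=(\Lambda\Sigma)^{s-1}\Lambda\mu$ for $1\le s\le r$. Then $M^s\mathbf 1=n^{s/2}\mathbf xw_s$, and
$$
M^s\mathbf 1-XM^s\mathbf 1=\sum_{q=0}^{s-1}M^q\,\Gamma\, M^{s-1-q}\mathbf 1 .
$$
We have $\|M\|_{\rm op}=O(\sqrt n)$ and $\|e_i^\top M\|_2=O(1)$. Therefore
$$
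\sqrt n\,|e_i^\top(\mathbf x-X\mathbf x)w_s|=O\big(\sqrt n\|e_i^\top\Gamma\|_2+\|\Gamma\|_F\big).
$$
By the invertibility hypothesis, the same bound holds for $\sqrt n\|e_i^\top(\mathbf x-X\mathbf x)\|_2$. To conclude, note that
$$
\tfrac12\Delta^2\ell_i(X)\le\sum_jX_{ij}\big(1-\langle x_i,x_j\rangle\big)\le\|e_i^\top(\mathbf x-X\mathbf x)\|_2.
$$

**Part (b).** The vector $d=M\mathbf 1$ satisfies $\|d\|_2\le n$. Its values on different communities differ by at least $\sqrt n\,k^{-b-1}$. Since $\Gamma\mathbf 1=d-Xd$,
$$
\sum_{i,j}X_{ij}(d_i-d_j)^2=2\langle d,\Gamma\mathbf 1\rangle\le2n^{3/2}\|\Gamma\|_F.
$$
Hence the average leak of each community satisfies $\bar\ell_c\le2k^{2b+3}\|\Gamma\|_F/\sqrt n$.

The bound on the singular values gives $\mathbf 1_{V_c}=Mw$ for some $w$ with $\|w\|_2\le k^{b+1/2}$. For $i\in V_c$, we then have $\ell_i(X)-\bar\ell_c=-f_i^\top XMw=f_i^\top\Gamma w$. This is at most
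$$
k^{b+1/2}\big(\|e_i^\top\Gamma\|_2+\|\Gamma\|_F/\sqrt m\big).
$$
Adding the two bounds proves (2) with $\gamma=\frac13k^{-2b-3}\sqrt n$. ∎
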